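# Query Entailment over a Fixed Greedy Knowledge Base Has No Dichotomy Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology and its data are often fixed once and queried many times. For greedy bounded-treewidth sets (*gbts*) of existential rules, Rudolph, Thomazo, Baget and Mugnier showed that conjunctive query entailment over a fixed knowledge base is in NP. We ask which complexities individual knowledge bases can have. If the canonical model is finite, the dichotomy theorem for constraint satisfaction leaves only P and NP-complete.

Assuming P ≠ NP, we construct a knowledge base of linear rules whose entailment problem is NP-intermediate, and we show that recognizing the tractable linear knowledge bases is $\Sigma^0_2$-complete. Under the Exponential Time Hypothesis, linear knowledge bases realize tight bounds $N^{\Theta(g(N))}$ in the query size $N$, for functions $g$ such as $\log^k N$, $\log\log N$ and $\log^* N$. Conversely, search reduces to decision for every *gbts* knowledge base. Hence, unless the double-exponential time classes EE and NEE coincide, some NP problem is not polynomial-time equivalent to querying any of them.

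## 1. Introduction

Ontological query answering evaluates a query against data together with general knowledge about the domain. When this knowledge is expressed by existential rules, the knowledge base (KB) has a canonical model, which is in general infinite. A Boolean conjunctive query is entailed exactly when it maps homomorphically to that model.

Rudolph, Thomazo, Baget and Mugnier (2014) studied *greedy bounded-treewidth sets* (*gbts*) of rules and determined the worst-case complexity of entailment for this class and eight of its subclasses. Their algorithm first compiles the KB into a finite object, the *full blocked tree*, without looking at the query. Each KB $\mathcal K$ thus comes with a decision problem of its own,

$$\mathrm{QE}(\mathcal K)=\{Q \mid Q \text{ is a Boolean conjunctive query and } \mathcal K\models Q\},$$

which they showed to be in NP.

**Example 1.** Let $\mathcal K$ have no rules, and let its data be a symmetric triangle. Then $\mathrm{QE}(\mathcal K)$ is 3-colorability. Now let $\mathcal K$ consist of the fact $r(a,b)$ and the rule $r(x,y)\to\exists z\, r(y,z)$. Its canonical model is an infinite path, and $\mathrm{QE}(\mathcal K)$ is in P.

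If the canonical model is finite, $\mathrm{QE}(\mathcal K)$ is a constraint satisfaction problem (CSP) with a finite template. It is then in P or NP-complete (Bulatov, 2017; Zhuk, 2020). The canonical model of a *gbts* KB arises by repeating the parts of a finite tree, so one may ask whether the dichotomy survives. More generally, which problems have the form $\mathrm{QE}(\mathcal K)$?

We make three contributions. First, if P ≠ NP, the dichotomy fails already for *linear* rules, whose body is a single atom. Under the same assumption, neither the tractable nor the NP-complete KBs can be recursively enumerated. The assumption is necessary for both statements.

Secondly, under the Exponential Time Hypothesis (ETH), we obtain matching upper and lower bounds on a scale that runs from barely superpolynomial to quasi-polynomial time.

Thirdly, we show that for every *gbts* KB, a certificate of entailment can be found with polynomially many entailment tests. Under an assumption on double-exponential time, the problems $\mathrm{QE}(\mathcal K)$ therefore miss some polynomial-time degrees of NP.

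| Knowledge bases | Assumption | Result |
|---|---|---|
| finite canonical model | none | in P or NP-complete |
| linear | P ≠ NP | some are NP-intermediate (Theorem 10) |
| linear | P ≠ NP | tractability is $\Sigma^0_2$-complete (Theorem 11) |
| linear | ETH | tight bounds $N^{\Theta(g(N))}$ for suitable $g$ (Theorem 12) |
| *gbts* | none | search reduces to decision (Theorem 14) |
| *gbts* | EE ≠ NEE | some degree of NP does not occur (Corollary 15) |

*Table 1: Complexity of QE(𝒦). All rows but the first are proved here.*

Queries may use every predicate of the KB. In particular, they can inspect any auxiliary atoms that a construction introduces, and this is the main difficulty. The results for linear rules carry over to guarded, frontier-guarded, weakly guarded and weakly frontier-guarded rules. Our construction does not cover the frontier-one classes.

**Paper Organization.** Section 2 fixes notation and states the results we use. Section 3 associates a linear KB with each counter program, and Section 4 bounds its query complexity from both sides. Section 5 draws the consequences. Section 6 treats search and decision for all of *gbts*. Related work is discussed in Section 7.

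## 2. Preliminaries

A *fact* or a *query* is an existentially closed finite conjunction of function-free atoms, identified with its set of atoms. We write $N$ for the size of a query. A query is *tree-shaped* if its atoms are unary or binary and its primal graph is a tree.

In a *rule* $B\to H$, the variables that occur only in $H$ are existentially quantified. Those common to $B$ and $H$ form the *frontier*. A KB consists of a fact and a finite set of rules. Its *saturation*, or canonical model, is built breadth-first by applying each rule once for each homomorphism of its body, using fresh variables. A query is entailed if and only if it maps to the saturation.

A rule set is *gbts* if, in every derivation from any fact, each rule application maps the frontier into the initial terms, the constants, and the terms of the atoms produced by one earlier application. Linear rules are guarded, and guarded rules are *gbts*.

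**Definition 1 (Presentation).** A *presentation* has finitely many *kinds*, one of which is the root kind. Each kind $\kappa$ has:

- a finite set of *slots*;
- a finite set of atoms over these slots;
- a finite list of *links* $(\kappa',\nu)$, where $\nu$ is a partial injection from the slots of $\kappa'$ to those of $\kappa$.

Its *unfolding* is a tree of *bags*. The root bag has the root kind, and its slots hold given distinct terms. A bag of kind $\kappa$ has one child of kind $\kappa'$ for each link $(\kappa',\nu)$. Slot $s$ of that child holds the term in slot $\nu(s)$ of the parent if $\nu(s)$ is defined, and a fresh variable otherwise. Each bag carries the atoms of its kind.

The bags containing any given term form a connected subtree. This is the *running intersection property*.

**Theorem 1 (Rudolph et al., 2014, Section 4).** *Entailment is decidable for gbts KBs. For each such KB $\mathcal K$, the problem $\mathrm{QE}(\mathcal K)$ is in NP. Moreover, there is a presentation, with the constants of $\mathcal K$ in its root bag, such that $\mathcal K\models Q$ if and only if $Q$ maps to the atoms of its unfolding.*

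The kinds of this presentation are the bags of the full blocked tree. A blocked bag takes its links from its representative.

A relation over a linear order is *min-closed* if it contains the coordinatewise minimum of any two of its tuples.

**Theorem 2 (Jeavons & Cooper, 1995).** *Given a finite linear order and a set of constraints whose relations are explicitly listed and min-closed, satisfiability can be decided in polynomial time.*

A *counter program* has finitely many registers over $\mathbb N$, one halting instruction, and at least one other instruction. Each other instruction is either "increment $r$ and go to $i$" or "if $r=0$ go to $i$, else decrement $r$ and go to $i'$". The input is placed in the first register, and the other registers start at 0. For a counter program $M$, let

$$g_M(N)=\bigl|\{\,i\in\{1,\dots,N\} \mid M \text{ halts on } i \text{ within } N \text{ steps}\,\}\bigr|.$$

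A problem is *NP-intermediate* if it is in NP, is not in P, and is not NP-hard even under polynomial-time Turing reductions. Logarithms are to base 2.

## 3. A Knowledge Base for Each Counter Program

We fix a counter program $M$ and begin with an informal description of the KB $\mathcal K_M$.

Its canonical model contains a tree of truth assignments, and a query can check a clause by walking up a branch. Besides 0 and 1, every node has a third child $\star$, which satisfies both literals. A query creates a real choice only where it excludes $\star$ without deciding between 0 and 1. We make this expensive.

Each 0-node and each 1-node carries a tree that accepts all branching patterns over a certain alphabet. The two trees are generated by different predicates, so a query that mentions a generating predicate has already chosen a truth value. A pattern that mentions neither has a second route, which is open at $\star$ as well. On this route an automaton, the *auditor*, reads the pattern while climbing towards the root.

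The patterns that the auditor cannot read are called *keys*. A key excludes $\star$ and allows both 0 and 1. We show that a key for a deep node must branch often or contain many computations of $M$.

### 3.1 The Auditor

We encode a configuration of $M$, together with a *round number*, as a vector $\mathbf x\in\mathbb N^k$. There is one coordinate for the round number, one for each register, and one for each instruction. The coordinate of the current instruction is 1, and those of the other instructions are 0.

A *move* is a finite set of equations $e$ of the form

$$\alpha_e\cdot\mathbf x+\beta_e\cdot\mathbf x'=\gamma_e,$$

where $\gamma_e$ and all entries of $\alpha_e,\beta_e$ lie in $\{-1,0,1\}$. Equations of different moves are regarded as distinct. We use the following moves.

- There is one move for each increment instruction and one for each branch of a test instruction. Its equations fix all instruction coordinates of $\mathbf x$ and $\mathbf x'$, preserve the round number, and prescribe the change of every register. A zero branch also says that the tested register is 0. A decrement branch needs no positivity test, since $\mathbf x'\in\mathbb N^k$.
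- The move $\mathit{tick}$ says that $\mathbf x$ is at the halting instruction. If $\mathbf x$ has round number $i$, it also says that $\mathbf x'$ is the start configuration for input $i+1$, with round number $i+1$.

The alphabet $\Lambda$ consists of the moves and of *digits* $d_1,\dots,d_k$. Every word over $\Lambda$ can be written uniquely as

$$u_0\,\mu_1\,u_1\cdots\mu_s\,u_s,$$

with moves $\mu_i$ and possibly empty blocks $u_i$ of digits. Let $\mathbf x_i$ count the occurrences of each digit in $u_i$. Step $i$ is *correct* if $(\mathbf x_{i-1},\mathbf x_i)$ satisfies all equations of $\mu_i$.

**Definition 2 (Auditor).** The states of the auditor are $\top$ and the triples $(\tau,e,j)$, with *phase* $\tau\in\{1,2\}$, equation $e$ and *counter* $j\in\mathbb Z$. The *initial* states are the triples $(1,e,0)$.

On the digit $d_r$, the transitions are

$$(1,e,j)\to(1,e,j+\alpha_{e,r}),\qquad (2,e,j)\to(2,e,j+\beta_{e,r}),\qquad \top\to\top.$$

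On a move $\mu$, they are

$$(1,e,j)\to(2,e,j-\gamma_e)\ \text{ if } e\in\mu,\qquad (2,e,j)\to\top\ \text{ if } j\ne0,\qquad \top\to\top,$$

together with a *restart* from every state to every initial state.

**Example 2.** Suppose that $\mu$ contains the equation $x_1'-x_1=1$. While reading $d_1d_1\mu\, d_1$, the auditor can follow this equation through the counter values $0,-1,-2,-3,-2$. The next move then takes it to $\top$.

**Property 3.** *Consider the paths of the auditor that start in an initial state and read $u_0\mu_1u_1\cdots\mu_su_s$. One of them ends in $\top$ if and only if some step $i<s$ is incorrect. If all steps are correct, each of them ends in phase 1 or in a state $(2,e,0)$.*

*Proof.* A phase-1 state at the beginning of a block is initial, and every initial state is reachable there. Phase 2 is entered only from phase 1, by a move containing the equation, and is left at the next move. Hence the phase-2 states reachable at the end of $u_i$, for $i\ge1$, are exactly

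$$(2,\ e,\ \alpha_e\cdot\mathbf x_{i-1}+\beta_e\cdot\mathbf x_i-\gamma_e)\quad\text{with } e\in\mu_i .$$

The state $\top$ is first entered by a move from such a state with nonzero counter. ∎

### 3.2 Keys

**Definition 3 (Run, Key).** Let $T\subseteq\Lambda^*$ be finite, nonempty and prefix-closed. A *run* on $T$ assigns a state $\rho(\sigma)$ to each $\sigma\in T$ so that $\rho(\varepsilon)$ is initial and $\rho(\sigma)\to\rho(\sigma\lambda)$ is a transition on $\lambda$ whenever $\sigma\lambda\in T$. It is an *$\ell$-run* if it assigns $\top$ to every word with more than $\ell$ ticks. The set $T$ is an *$\ell$-key* if it has no $\ell$-run.

**Lemma 4.** *If an $\ell$-key has at most $N$ words, then $\ell<D(N)$, where $D(N)=(g_M(N)+4)\log N$.*

*Proof.* Put $G=g_M(N)+3$. We show by induction on $d$ that every $T$ with $|T|\le N$ and $|T|<2^{d+1}$ has a $(G+1)d$-run. Taking $d=\lfloor\log N\rfloor$ then gives the lemma. For $d=0$ we have $T=\{\varepsilon\}$, and there is nothing to prove.

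Let $d>0$, and write $T_\sigma=\{\sigma'\mid\sigma\sigma'\in T\}$. Call $\sigma$ *heavy* if $|T_\sigma|>|T|/2$. The heavy words are the prefixes of a single word $\pi$. We first define $\rho$ along $\pi$.

*Case 1: $\pi$ has fewer than $G$ ticks.* Let $\rho$ follow any path that reads $\pi$ from an initial state. Such a path exists because every state has a successor on every letter.

*Case 2: $\pi$ has at least $G$ ticks.* Let $\pi'$ be the prefix that ends with the $G$-th tick. Suppose that all steps of $\pi'$ before the last are correct. Then the portions between its first $G-1$ ticks spell halting computations of $M$ on $G-2$ consecutive positive inputs. Each input and each running time is at most $|\pi'|<N$. This contradicts $G-2>g_M(N)$. By Property 3, some path reading $\pi'$ therefore ends in $\top$. Let $\rho$ follow this path, and assign $\top$ to all extensions of $\pi'$ in $T$.

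In both cases, extend $\rho$ as far as possible along digits, whose transitions are deterministic. The domain of $\rho$ is now prefix-closed and contains all heavy words. Every word with a state other than $\top$ has at most $G$ ticks.

Let $\sigma\in T$ be a minimal word outside this domain. It ends in a move, has at most $G+1$ ticks, and satisfies $|T_\sigma|\le|T|/2<2^d$. Place at $\sigma$ a $(G+1)(d-1)$-run on $T_\sigma$, given by the induction hypothesis. The transition into $\sigma$ is a restart. Doing this for every such $\sigma$ yields a $(G+1)d$-run on $T$. ∎

**Lemma 5.** *Suppose that $M$ halts on the inputs $1,\dots,m$ in $t$ steps altogether. Given $m$ and $c$, one can construct, in time polynomial in $2^c+m+t$, a set $T_c$ that is an $\ell$-key for all $\ell\le cm$.*

*Proof.* Let $\pi$ begin with a block that encodes a halting configuration with round number 0. For $i=1,\dots,m$, append a tick followed by the computation on $i$. Then $\pi$ has $m$ ticks, all its steps are correct, and its length is polynomial in $m+t$.

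Fix two distinct moves $\mu,\mu'$, and put

$$T_0=\{\varepsilon,\mathit{tick}\},\qquad T_{c+1}=\{\text{prefixes of }\pi\}\ \cup\ \pi\mu T_c\ \cup\ \pi\mu' T_c .$$

Thus $|T_c|\le 2^c(|\pi|+3)$. We claim that every run on $T_c$ assigns a state other than $\top$ to some word with more than $cm$ ticks.

For $c=0$, this holds because no transition leads from an initial state to $\top$. In a run on $T_{c+1}$, the state of $\pi$ is $(1,e,j)$ or $(2,e,0)$, by Property 3. One of $\mu,\mu'$ does not contain $e$. On that move, the only available transitions are restarts. The states on the corresponding copy of $T_c$ therefore form a run, to which the induction hypothesis applies. ∎

### 3.3 The Canonical Model and Its Rules

A *position* is a word over the *symbols* $0,1,\star$, or a negative integer. The *level* of a word is its length, and the level of a negative integer is that integer. The *parent* $p^\uparrow$ is defined by $(wb)^\uparrow=w$, $\varepsilon^\uparrow=-1$ and $(-i)^\uparrow=-i-1$. A symbol $b$ *matches* $v\in\{0,1,-\}$ if $v\ne -$ and $b\in\{v,\star\}$.

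**Definition 4 (The Structure $A$).** There are three sorts of terms:

- *audit terms* $(p,q)$, where $p$ is a position and $q$ a state of the auditor, with $q=\top$ if $p$ is negative;
- *clause terms* $(w,\mathsf{no})$ and $(w,\mathsf{yes})$, where $w$ is a word;
- *key terms* $[w,\sigma]$, where $w$ ends in 0 or 1 and $\sigma\in\Lambda^*$. For fixed $w$, they form the *key tree* of $w$.

Every letter $\lambda\in\Lambda$ serves as a binary predicate. The atoms on these terms are as follows.

- **(A1)** $\lambda((p,q),(p',q'))$ whenever $q\to q'$ is a transition on $\lambda$. Here $p'=p^\uparrow$ if $\lambda=\mathit{tick}$, and $p'=p$ otherwise. Also, $\mathit{sink}((p,\top))$ for negative $p$.
- **(A2)** $\lambda([w,\sigma],[w,\sigma\lambda])$, and $\mathit{key}_b([w,\sigma])$ where $b$ is the last symbol of $w$.
- **(A3)** $\mathit{lock}((w,\mathsf{no}),(w,q))$ for initial $q$, and $\mathit{lock}((w,\mathsf{no}),[w,\varepsilon])$ if $w$ ends in 0 or 1.
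- **(A4)** $\mathit{lit}_v((wb,s),(w,s'))$ for $v\in\{0,1,-\}$ and $s,s'\in\{\mathsf{no},\mathsf{yes}\}$, whenever $s=\mathsf{yes}$, or $s'=\mathsf{no}$, or $b$ matches $v$. Also, $\mathit{done}((\varepsilon,\mathsf{yes}))$.
- **(A5)** The atoms $\mathit{bag}_\kappa$ defined next.

The *hub* of a word $w$ consists of $(w,\mathsf{no})$, $(w,\mathsf{yes})$, $(w,\top)$ and all $(w,q)$ with $q$ initial. The hub of $-1$ is $\{(-1,\top)\}$. The *owner* of $(w,(\tau,e,j))$ is $w^\uparrow$ if $\tau=1$, $e\in\mathit{tick}$ and $w\ne\varepsilon$. Otherwise its owner is $w$.

For a word $w$ and $j\in\mathbb Z$, the bag $B(w,j)$ consists of:

- the hubs of $w^\uparrow$, $w$, $w0$, $w1$ and $w\star$;
- all terms with owner $w$ and counter $j$ or $j+1$.

The *kind* of $B(w,j)$ records $\min(|w|,2)$, the last symbol of $w$ if there is one, and $\max(-3,\min(j,2))$.

A term of the bag is identified by its position relative to $w$ and by its state. Outside the hubs, we give the counter relative to $j$. These descriptions depend only on the kind, and serve as its slots. For each bag of kind $\kappa$, (A5) contains one atom $\mathit{bag}_\kappa$, which lists the terms of the bag in a fixed order of the slots.

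**Property 6.** *From $M$ one can compute a KB $\mathcal K_M$ with linear rules whose saturation is isomorphic to $A$.*

*Proof.* Arrange the bags in a tree with root $B(\varepsilon,0)$. The children of $B(w,0)$ are $B(w,1)$, $B(w,-1)$ and the three bags $B(wb,0)$. The only child of $B(w,j)$ is $B(w,j+1)$ for $j\ge1$, and $B(w,j-1)$ for $j\le-1$.

The hub of $p$ occurs in the bags $B(w,j)$ for which $w$ is $p$, its parent or one of its children. Any other term of a bag occurs exactly in $B(w,j-1)$ and $B(w,j)$, where $w$ is its owner and $j$ its counter. So the running intersection property holds.

The kind of a bag determines the kinds of its children and the slots shared with them. It also determines the atoms (A1)–(A4) among its terms. Indeed, these atoms depend on $w$ only through the recorded data. For $j\ge2$ and for $j\le-3$, the counters outside the hubs have absolute value at least 2, so only their differences matter.

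Every atom without key terms and without positions below $-1$ lies within a bag. This is clear for (A3), (A4) and the atoms on $(-1,\top)$. A digit transition between triples, or a change from phase 1 to phase 2, joins terms that have the same owner and whose counters differ by at most 1. Any other transition from $(w,q)$ ends in the hub of $w$ or of $w^\uparrow$, and some bag contains $(w,q)$ together with both hubs.

Take as fact the $\mathit{bag}$ atom of the root, with distinct variables as arguments. Take the following rules:

1. For each kind $\kappa$, a rule from $\mathit{bag}_\kappa(\bar x)$ to the atoms (A1)–(A4) among its slots.
2. For each kind $\kappa$ and each of its children, a rule $\mathit{bag}_\kappa(\bar x)\to\mathit{bag}_{\kappa'}(\bar y)$ that copies the shared slots and has existential variables in the others.
3. For each kind with $j=0$ and last symbol $b\in\{0,1\}$, the rule $\mathit{bag}_\kappa(\bar x)\to\mathit{lock}(x,y)\wedge\mathit{key}_b(y)$, where $x$ is in the slot of $(w,\mathsf{no})$.
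4. $\mathit{key}_b(x)\to\lambda(x,y)\wedge\mathit{key}_b(y)$, for all $b\in\{0,1\}$ and $\lambda\in\Lambda$.
5. $\mathit{sink}(x)\to\mathit{tick}(x,y)\wedge\mathit{sink}(y)$, and $\mathit{sink}(x)\to\lambda(x,x)$ for $\lambda\ne\mathit{tick}$.

The first two groups unfold the tree of bags, the next two generate the key trees, and the last generates the negative positions. ∎

The arity of the $\mathit{bag}$ predicates depends on $M$. All other predicates are unary or binary.

## 4. Query Complexity of $\mathcal K_M$

### 4.1 An Algorithm for Arbitrary Queries

We first deal with the states of the auditor. A *state condition* on variables ranging over these states says one of the following:

- a variable is initial, or a variable is $\top$;
- two variables form a transition on a given letter;
- a tuple lists the states of the audit terms of some bag of a given kind.

**Lemma 7.** *For fixed $M$, satisfiability of a finite set of state conditions is decidable in polynomial time.*

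*Proof.* Consider a solution in which some value $j\ge4$ is not the counter of any variable. Decrease by 1 all counters above $j$. Counters that a condition ties together differ by at most 1, so they lie on the same side of $j$. The changed counters remain at least 4. Hence all conditions still hold. The same argument applies to unused values $j\le-4$. With $n$ variables, we may therefore restrict the counters to $[-n-3,n+3]$.

Order the triples lexicographically, using any fixed order on equations, and put $\top$ last. We check that all relations are min-closed.

- Unary relations are always min-closed.
- The tuples of a bag condition increase coordinatewise with $j$, so they form a chain.
- The transitions on a digit are the graph of a monotone function, so they also form a chain.
- On a move, the transitions other than restarts are the graph of a monotone partial function whose values lie above all initial states. The minimum of a restart and any transition has an initial second coordinate, so it is again a restart.

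Theorem 2 now applies. ∎

**Theorem 8.** *$\mathrm{QE}(\mathcal K_M)$ is decidable in time $N^{g_M(N)+O(1)}$.*

*Proof.* We must decide whether $Q$ maps to $A$. We may assume that $Q$ is connected, has no constants, and uses only predicates of $A$.

First test whether $Q$ maps into a single key tree. If it does, removing the common prefix of the images makes some variable map to the root. We can try each variable in this role and propagate along the atoms. If the test succeeds, accept. From now on, assume that it fails.

**Step 1: Levels.** Audit and clause terms have the level of their position. The level of $[w,\sigma]$ is $|w|$ minus the number of ticks in $\sigma$. For each predicate, the level differences between its arguments are the same in all its atoms, and are at most 2 in absolute value. So the level of one variable of $Q$ determines all others.

Suppose that $Q$ maps to $A$. If all levels are at least 3, deleting the first symbol of every position, including those in key terms, gives another homomorphism. If all levels are at most $-2$, the image contains a term with negative position, since it does not lie in a key tree. By connectedness it then consists of such terms, and can be shifted up by one. Repeating these shifts, we obtain a homomorphism with some level at most 2 and some level at least $-1$. All its levels lie in $[-2N-2,2N+2]$.

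It thus suffices to try $O(N)$ level functions. Fix one, $\ell$, that is consistent with the atoms of $Q$, and consider only homomorphisms that respect it.

**Step 2: Key trees.** A *cluster* is a connected component of the graph whose vertices are the variables of $Q$ and whose edges are the atoms with a predicate in $\Lambda$. If $\mathit{lock}(x,y)\in Q$, we call $y$ an *entry* and $x$ a *holder* of the cluster of $y$. A cluster $C$ is *key-like* if:

- it has an entry;
- its variables occur only in $\Lambda$-atoms, in $\mathit{key}$ atoms, and as second arguments of $\mathit{lock}$;
- some map $\sigma:C\to\Lambda^*$ sends all entries to $\varepsilon$ and satisfies $\sigma(y)=\sigma(x)\lambda$ for each atom $\lambda(x,y)$ on $C$.

The map $\sigma$ is unique and is found by propagation. Its image is prefix-closed and has at most $N$ words. All entries and holders of $C$ have the same level $\ell_C$, and $\ell(x)$ is $\ell_C$ minus the number of ticks in $\sigma(x)$.

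If a homomorphism sends a variable to a key term, it sends the whole cluster into one key tree. That cluster has an entry, since otherwise it would be all of $Q$. It is therefore key-like.

An *escape* for a key-like cluster is an assignment $\rho$ of states to its variables that follows the $\Lambda$-atoms, is initial on entries, and is $\top$ at negative levels. Call a key-like cluster *forced* if it has a $\mathit{key}$ atom or has no escape. By Lemma 7, this can be tested in polynomial time.

Every homomorphism sends the forced clusters into key trees. We may assume that it sends no other cluster there. Indeed, suppose that an unforced cluster lies in the key tree of $w$. Its holders are then mapped to $(w,\mathsf{no})$. Take an escape $\rho$, and remap each variable $x$ of the cluster to $(p,\rho(x))$, where $p$ is the ancestor of $w$ at level $\ell(x)$, possibly $w$ itself. All atoms are preserved.

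The atoms involving a forced cluster $C$ can be satisfied exactly under the following condition:

> (∗) All holders of $C$ are mapped to one term $(w,\mathsf{no})$. The last symbol of $w$ lies in $\{0,1\}$, and equals $b$ whenever $\mathit{key}_b$ occurs on $C$.

Delete each forced cluster with its atoms, and record (∗) instead. If a forced cluster $C$ has no $\mathit{key}$ atom, then $\sigma(C)$ is an $\ell_C$-key, because an $\ell_C$-run composed with $\sigma$ would be an escape. Lemma 4 then gives

$$\ell_C<D(N). \tag{1}$$

**Step 3: Audit states.** The remaining variables must go to audit or clause terms. Each argument place now admits only one of these sorts. Reject $\ell$ if the sorts conflict or a $\mathit{key}$ atom remains.

Write $p(x)$ for the position of $x$. By Definition 4, the remaining atoms and the conditions (∗) amount to a conjunction of requirements of four types.

1. Requirements on levels alone, which we check directly.
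2. State conditions on audit variables. These include the requirement that variables of negative level have state $\top$.
3. Requirements $p(x)=p(y)$ and $p(y)=p(x)^\uparrow$, and requirements that the last symbol of $p(x)$ be a given symbol or lie in $\{0,1\}$.
4. Requirements that a clause variable be $\mathsf{yes}$, or be $\mathsf{no}$. In addition, each atom $\mathit{lit}_v(x,y)$ gives an implication: if $y$ is $\mathsf{yes}$ and the last symbol of $p(x)$ does not match $v$, then $x$ is $\mathsf{yes}$.

For a $\mathit{bag}$ atom, this decomposition holds because $w$ and $j$ vary independently within a kind. The last symbols that such an atom prescribes are single symbols. The set $\{0,1\}$ comes only from (∗).

The requirements of type 2 are independent of types 3 and 4. We decide them by Lemma 7.

**Step 4: Positions and clause states.** Merge variables whose positions must be equal. Whenever a class has two prescribed parents, merge these too. The resulting classes form a forest, in which a parent is one level below its children.

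An assignment of positions gives each class of positive level a last symbol. Conversely, every choice of last symbols is realized by positions: pad the positions of the root classes arbitrarily, and descend through the forest. It remains to choose the symbols and the clause states.

Give each class of positive level the list of its permitted symbols. Replace every list $\{0,1,\star\}$ by $\{\star\}$. No solution is lost, since $\star$ matches whatever 0 or 1 matches. By (1), every class that still has two symbols has level less than $D(N)$. Classes of level at most 0 receive one dummy symbol.

Process each tree recursively, starting at its root with the empty set. A call receives a class $Z$ and the set $Y$ of variables declared $\mathsf{yes}$ in its parent. For each symbol $b$ in the list of $Z$, compute the set $Y_b$ of variables of $Z$ that type 4 forces to be $\mathsf{yes}$, given $b$ and $Y$. The call succeeds if, for some $b$, no variable of $Y_b$ is required to be $\mathsf{no}$ and the calls $(Z',Y_b)$ succeed for all children $Z'$ of $Z$.

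This procedure is correct because the implications pass $\mathsf{yes}$ only from a class to its children. Declaring further variables $\mathsf{yes}$ can never help.

A class is visited at most once for each choice of symbols at its ancestors, hence at most $2^{D(N)}=N^{g_M(N)+4}$ times. All other work is polynomial. ∎

### 4.2 A Matching Lower Bound

**Theorem 9.** *Suppose that $M$ halts on $1,\dots,m$ in $t$ steps altogether. Given $m$, $c$ and a CNF formula $\varphi$ with at most $cm$ variables, one can construct, in time polynomial in $2^c+m+t+|\varphi|$, a tree-shaped query that $\mathcal K_M$ entails if and only if $\varphi$ is satisfiable.*

*Proof.* Let $X_1,\dots,X_n$ be the variables of $\varphi$. We may assume that $n\ge1$, that there is a clause, and that no clause contains complementary literals. The query has three parts.

- A path with the atoms $\mathit{lit}_-(z_i,z_{i-1})$, for $1\le i\le n$.
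- For each $i\ge1$, a copy of the set $T_c$ of Lemma 5. It has variables $t_{i,\sigma}$ for $\sigma\in T_c$, the atoms $\lambda(t_{i,\sigma},t_{i,\sigma\lambda})$, and the atom $\mathit{lock}(z_i,t_{i,\varepsilon})$.
- For each clause, a path with $y_n=z_n$ and fresh variables $y_{n-1},\dots,y_0$. It has the atoms $\mathit{lit}_{v_i}(y_i,y_{i-1})$ and $\mathit{done}(y_0)$. Here $v_i$ is 1 if the clause contains $X_i$, is 0 if it contains $\neg X_i$, and is $-$ otherwise.

Write $w_{\le i}$ for the prefix of $w$ of length $i$. Suppose that $w\in\{0,1\}^n$ satisfies $\varphi$. Map $z_i$ to $(w_{\le i},\mathsf{no})$ and $t_{i,\sigma}$ to $[w_{\le i},\sigma]$. For each clause, choose an index $h$ at which it has a true literal. Map $y_i$ to $(w_{\le i},\mathsf{no})$ for $i\ge h$, and to $(w_{\le i},\mathsf{yes})$ for $i<h$. This is a homomorphism.

Conversely, take any homomorphism. A clause path forces the position $w$ of $z_n$ to have length $n$. Each $z_i$ and $y_i$ then has position $w_{\le i}$. The $\mathit{lock}$ atoms force $z_1,\dots,z_n$ to be $\mathsf{no}$.

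If $w_i=\star$, then $t_{i,\varepsilon}$ goes to an audit term of level $i$ with an initial state. The states of the $i$-th copy would then form an $i$-run on $T_c$, contradicting $i\le cm$. Hence $w\in\{0,1\}^n$. Each clause path changes from $\mathsf{no}$ to $\mathsf{yes}$ at some index, and there $w$ makes a literal of the clause true. ∎

## 5. Consequences for Linear Rules

### 5.1 There Is No Dichotomy Unless P = NP

**Theorem 10.** *If P ≠ NP, there is a KB $\mathcal K$ with linear rules such that both $\mathrm{QE}(\mathcal K)$ and its restriction to tree-shaped queries are NP-intermediate.*

*Proof.* From the index $z$ of a Turing machine, compute a counter program $S_z$ that runs this machine on the inputs $0,1,2,\dots$ in turn. It keeps the parity of the current input in a register, which changes only when it passes to the next input.

On input $i$, let $M_z$ execute $i$ steps of $S_z$, continue until the parity register is 0, and halt. Each step of $S_z$ costs it a bounded number of steps. Put $L_z=\mathrm{QE}(\mathcal K_{M_z})$. There are two cases in which we know the complexity of $L_z$.

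**(E)** Suppose that the first input on which machine $z$ diverges is even. Then the register is eventually always 0, and $M_z$ halts on every $i$ in $O(i)$ steps. By Theorem 9 with $c=1$, the problem $L_z$ is NP-hard, already on tree-shaped queries.

**(O)** Suppose that this first input is odd. Then $M_z$ halts on only finitely many inputs, so $g_{M_z}$ is bounded. By Theorem 8, $L_z$ is in P.

Let $P_0,P_1,\dots$ enumerate the polynomially clocked oracle machines. The problem $L_z$ is decidable uniformly in $z$, by Theorem 1 and Property 6. Kleene's recursion theorem therefore provides an index $z$ whose machine behaves as follows.

- On input $2s$, it searches for a tree-shaped query on which $P_s$, with the empty oracle, disagrees with $L_z$.
- On input $2s+1$, it searches for a formula on which $P_s$, with oracle $L_z$, disagrees with SAT.

Suppose that some search fails, and consider the first that does. If its input is even, the tree-shaped restriction of $L_z$ is in P, and it is NP-hard by (E). If its input is odd, SAT reduces to $L_z$, which is in P by (O). Either case gives P = NP.

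So all searches succeed. The tree-shaped restriction is thus not in P, and the full problem is not NP-hard. Both are in NP, and the former reduces to the latter. ∎

**Theorem 11.** *Assume P ≠ NP. Among KBs with linear rules, the properties "$\mathrm{QE}(\mathcal K)$ is in P" and "$\mathrm{QE}(\mathcal K)$ is NP-complete" are $\Sigma^0_2$-complete. The property "$\mathrm{QE}(\mathcal K)$ is NP-intermediate" is $\Pi^0_2$-complete.*

*Proof.* Membership in P and NP-hardness each say that some clocked machine is correct on all inputs. Correctness on one input is decidable. This gives the upper bounds.

For the lower bounds, recall that finiteness of a recursively enumerable set $W$, given by an index, is $\Sigma^0_2$-complete. Modify the machine in the previous proof as follows: on input $2s+1$, after its search, it also waits until $s$ elements of $W$ have appeared. The recursion theorem is uniform, so the resulting KB is computable from the index of $W$.

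As before, the first divergence cannot be caused by a failed search. If $W$ is infinite, there is no divergence, and the problem is NP-intermediate. If $W$ is finite, the first divergence is at an odd input, and the problem is in P.

Placing the wait at the even inputs instead gives a problem that is NP-intermediate for infinite $W$ and NP-complete for finite $W$. ∎

### 5.2 Tight Bounds under ETH

ETH implies that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$ (Impagliazzo & Paturi, 2001).

**Theorem 12.** *Let $g$ be a nondecreasing, unbounded function on the positive integers such that $g(N)$ is computable in space $O(\log N)$ and $g(N^2)=O(g(N))$. There is a KB $\mathcal K$ with linear rules such that $\mathrm{QE}(\mathcal K)$ is decidable in time $N^{g(N)+O(1)}$. Under ETH, it is not decidable in time $N^{o(g(N))}$, even on tree-shaped queries.*

*Proof.* The growth condition implies $g(N)=(\log N)^{O(1)}$. A computation in space $O(\log N)$ can be simulated by a counter program in $N^{O(1)}$ steps, by storing the two halves of each tape as numbers (see Fischer, Meyer, & Rosenberg, 1968).

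On input $i$, let $M$ count through $N=1,2,\dots$ and halt at the first $N$ with $g(N)\ge i$. Reaching $N$ takes at least $N$ steps, so $g_M\le g$. Theorem 8 gives the upper bound for $\mathcal K_M$. Moreover, $M$ halts on $1,\dots,g(N)$ in $N^{O(1)}$ steps altogether.

Given a 3-CNF formula with $n$ variables and no repeated clauses, take the least $c$ with $c\,g(2^c)\ge n$. By minimality and the growth condition, $c\,g(2^c)=O(n)$. Also $n\le c^{O(1)}$.

Theorem 9, with $m=g(2^c)$, produces in time $2^{O(c)}$ a query of size $N\le2^{O(c)}$. This time is $2^{o(n)}$, because $g$ is unbounded. Since $g(N)=O(g(2^c))$, an algorithm running in time $N^{o(g(N))}$ would decide the formula in time $2^{o(c\,g(2^c))}=2^{o(n)}$. ∎

After rounding, the theorem applies to $\log^kN$ for every integer $k\ge1$, to $\log\log N$, and to $\log^*N$.

## 6. Search Reduces to Decision for *gbts*

We now show that the problems $\mathrm{QE}(\mathcal K)$ share a property that NP problems are not expected to have in general. Fix any *gbts* KB $\mathcal K$ and a presentation as in Theorem 1. Let $U$ be the set of atoms of its unfolding.

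**Lemma 13.** *There is a polynomial-time test that accepts only queries entailed by $\mathcal K$, and accepts every query that has an injective homomorphism to $U$.*

*Proof.* Reject $Q$ if it has a constant that does not occur in $\mathcal K$.

Let $\eta$ be a partial injection from the terms of $Q$ to the slots of a kind $\kappa$. Join two atoms of $Q$ if they share a term outside $\operatorname{dom}\eta$, and call the connected components *$\eta$-components*. A *task* is a triple $(\kappa,\eta,C)$, where $C$ is an $\eta$-component. The number of slots is bounded, so there are polynomially many tasks.

Define the *solved* tasks inductively. A task $(\kappa,\eta,C)$ is solved in each of the following cases.

- **(S1)** $C$ is a single atom, all its terms are in $\operatorname{dom}\eta$, and $\eta$ sends it to an atom of $\kappa$.
- **(S2)** For some injective extension $\eta'$ of $\eta$, the task $(\kappa,\eta',C')$ is solved for every $\eta'$-component $C'\subseteq C$.
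- **(S3)** For some link $(\kappa',\nu)$ of $\kappa$, a task $(\kappa',\eta',C)$ is solved, where $\operatorname{dom}\eta'=\operatorname{dom}\eta\cap\mathrm{terms}(C)$ and $\nu\circ\eta'=\eta$ on this set.

The solved tasks can be computed in polynomial time. Let $\eta_0$ send the constants of $Q$ to their slots in the root kind $\kappa_0$. Accept if $(\kappa_0,\eta_0,C)$ is solved for every $\eta_0$-component $C$.

*Soundness.* By induction, if $(\kappa,\eta,C)$ is solved and $B$ is any bag of kind $\kappa$, then $C$ can be sent into $U$ by a map that agrees with $\eta$, read in $B$. In (S2), the maps for different components can be combined because these components share only terms of $\operatorname{dom}\eta'$. The same observation at the root shows that an accepted query maps to $U$.

*Completeness.* Let $h$ be an injective homomorphism from $Q$ to $U$. For each atom $a$, choose a bag $B_a$ that carries $h(a)$. Suppose that $B$ has kind $\kappa$, that $\eta$ read in $B$ agrees with $h$, and that the bags $B_a$ of an $\eta$-component $C$ all lie in the subtree of $B$. We show that $(\kappa,\eta,C)$ is solved, by induction on the greatest distance from $B$ to these bags.

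Extend $\eta$ to all terms that $h$ sends into $B$. The extension $\eta'$ is injective because $h$ is. Consider an $\eta'$-component $C'\subseteq C$. If $B_a=B$ for some $a\in C'$, then $C'=\{a\}$ and (S1) applies.

Otherwise, by the running intersection property, atoms that share a term outside $\operatorname{dom}\eta'$ have their bags in the subtree of the same child of $B$. So one child $B'$ serves all of $C'$. By the same property, every term of $C'$ that is mapped into $B$ is also mapped into $B'$. The induction hypothesis at $B'$ and (S3) then solve $(\kappa,\eta',C')$.

Finally, (S2) solves $(\kappa,\eta,C)$. Taking $B$ to be the root shows that $Q$ is accepted. ∎

Call a substitution $\theta$ of the variables of $Q$ by terms of $Q$ a *certificate* if the test accepts $\theta(Q)$. Certificates can be checked in polynomial time, and a query that has one is entailed.

**Theorem 14.** *For every gbts KB $\mathcal K$, a polynomial-time algorithm with oracle $\mathrm{QE}(\mathcal K)$ finds a certificate for each entailed query.*

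*Proof.* Repeatedly replace a variable by another term of the query, as long as the oracle confirms that some such replacement leaves the query entailed. Each replacement removes a variable. The final query maps to $U$. Every such homomorphism is injective, since otherwise a further replacement would be possible. By Lemma 13, the test accepts the final query. ∎

Let $\mathrm{EE}=\mathrm{DTIME}(2^{O(2^n)})$ and $\mathrm{NEE}=\mathrm{NTIME}(2^{O(2^n)})$. We combine Theorem 14 with the sparse-language argument of Bellare and Goldwasser (1994).

**Corollary 15.** *If EE ≠ NEE, there is a problem $L\in\mathrm{NP}\setminus\mathrm P$ with the following property: whenever $\mathcal K$ is gbts and $\mathrm{QE}(\mathcal K)$ is polynomial-time Turing reducible to $L$, the problem $\mathrm{QE}(\mathcal K)$ is in P. In particular, $L$ is not polynomial-time Turing equivalent to $\mathrm{QE}(\mathcal K)$ for any gbts KB $\mathcal K$.*

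*Proof.* Take $X\in\mathrm{NEE}\setminus\mathrm{EE}$, and identify the binary strings of length $n$ with the integers in $[2^n,2^{n+1})$. Then $L=\{1^{2^i}\mid i\in X\}$ lies in $\mathrm{NP}\setminus\mathrm P$.

Suppose that $\mathrm{QE}(\mathcal K)$ reduces to $L$. By Theorem 14, a polynomially clocked machine with oracle $L$ finds certificates. On a query of size $N$, only $O(\log N)$ strings $1^{2^i}$ are short enough to be submitted to the oracle. Run the machine with each subset of these strings as its oracle, and accept if some run returns a certificate. There are polynomially many runs, and one of them receives the correct answers. Hence $\mathrm{QE}(\mathcal K)$ is in P. ∎

## 7. Related Work

### 7.1 Querying under a Fixed Ontology

The closest earlier result is due to Bienvenu et al. (2017), who exhibit a fixed OWL 2 QL ontology for which answering tree-shaped queries is NP-hard. It strengthens a result of Kikot, Kontchakov and Zakharyaschev (2011). The idea of checking clauses by paths that climb a tree of assignments, used in Theorem 9, comes from these works. We add the symbol $\star$ and the keys, which limit the hardness and give an upper bound for all queries.

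Lutz and Wolter (2017) classify individual description logic ontologies by data complexity, and obtain both dichotomy and non-dichotomy results. In their setting the data varies, and hardness comes from reasoning by cases. Here the data is fixed and the rules are Horn.

### 7.2 Constraint Satisfaction over Infinite Templates

Arbitrary infinite templates have no dichotomy (Bodirsky & Grohe, 2008). Bodirsky, Bradley-Williams, Hrushovski and Spiess (2026) give a non-dichotomy result for stable $\omega$-categorical templates. Dichotomies hold for first-order reducts of $(\mathbb Z,<)$ (Bodirsky, Martin, & Mottet, 2018) and of the infinite $n$-regular trees (Pieper, 2026). Our templates have bounded treewidth and are generated by finitely many linear rules.

A common way to refute a dichotomy is to represent every NP problem up to polynomial-time equivalence, as Feder and Vardi (1998) do for several logics. By Corollary 15, this cannot be done for *gbts* KBs unless EE = NEE.

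### 7.3 Proof Techniques

Theorem 10 uses the delayed diagonalization of Ladner (1975). Detecting invalid computations by guessing an error is classical (see Baker & Book, 1974). The auditor implements this idea with min-closed transitions and with restarts, on which Lemmas 7 and 4 respectively depend. The dynamic programming over components in Lemma 13 follows the approach used to parse hyperedge replacement languages (Lautemann, 1990).

## 8. Conclusion

If P ≠ NP, the dichotomy for finite canonical models does not extend to the models described by full blocked trees, even for linear rules, and no algorithm recognizes the tractable KBs. Under ETH, fixed linear KBs realize infinitely many distinct running times between polynomial and quasi-polynomial. All *gbts* KBs nevertheless admit a reduction from search to decision.

Two questions are left open. Our rules have large frontiers, and we have not determined whether P ≠ NP alone suffices for an intermediate KB with frontier-one rules. We also have no exact description of the polynomial-time degrees that contain a problem $\mathrm{QE}(\mathcal K)$.

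## References

Baker, B. S., & Book, R. V. (1974). Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8.

Bellare, M., & Goldwasser, S. (1994). The complexity of decision versus search. *SIAM Journal on Computing*, 23.

Bienvenu, M., Kikot, S., Kontchakov, R., Podolskii, V. V., Ryzhikov, V., & Zakharyaschev, M. (2017). The complexity of ontology-based data access with OWL 2 QL and bounded treewidth queries. In *PODS*. arXiv:1702.03358.

Bodirsky, M., Bradley-Williams, D., Hrushovski, E., & Spiess, C. (2026). A non-dichotomy for CSPs of stable ω-categorical structures. arXiv:2610.19940.

Bodirsky, M., & Grohe, M. (2008). Non-dichotomies in constraint satisfaction complexity. In *ICALP*.

Bodirsky, M., Martin, B., & Mottet, A. (2018). Discrete temporal constraint satisfaction problems. *Journal of the ACM*, 65.

Bulatov, A. A. (2017). A dichotomy theorem for nonuniform CSPs. In *FOCS*.

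Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing*, 28.

Fischer, P. C., Meyer, A. R., & Rosenberg, A. L. (1968). Counter machines and counter languages. *Mathematical Systems Theory*, 2.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62.

Jeavons, P. G., & Cooper, M. C. (1995). Tractable constraints on ordered domains. *Artificial Intelligence*, 79.

Kikot, S., Kontchakov, R., & Zakharyaschev, M. (2011). On (in)tractability of OBDA with OWL 2 QL. In *Description Logics*.

Ladner, R. E. (1975). On the structure of polynomial time reducibility. *Journal of the ACM*, 22.

Lautemann, C. (1990). The complexity of graph languages generated by hyperedge replacement. *Acta Informatica*, 27.

Lutz, C., & Wolter, F. (2017). The data complexity of description logic ontologies. *Logical Methods in Computer Science*, 13(4).

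Pieper, L. (2026). Discrete temporal CSPs et al. arXiv:2610.21967.

Rudolph, S., Thomazo, M., Baget, J.-F., & Mugnier, M.-L. (2014). Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67.
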